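# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR EMPIRICALLY BASED COUPLING

Claude

*Autonomous unpublished manuscript*

Wong, Glynn, and Iglehart proved a central limit theorem for a two-stage coupling estimator of transient performance measures. They assume that the first stage obeys a central limit theorem, and that its approximation to the stationary distribution converges in total variation, with finite limiting second moments for the output and cost of a replication. We give a simpler proof under the same hypotheses. The idea is to continue the replications past the end of the budget, up to a fixed number, and then cancel the surplus from the characteristic function. When the limiting mean cost of a replication is positive, as the original proof tacitly assumes, the argument needs neither the Lindeberg–Feller theorem nor a maximal inequality. The zero-cost case follows separately from Doob's inequality.

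## 1. INTRODUCTION

Let $X=\{X(t):t\ge0\}$ be a Markov process with stationary distribution $\pi$, let $f$ be a real function on its state space $S$, and let $G$ be a measure on $[0,\infty)$ with total mass $g<\infty$. The quantity to be estimated is

$$\alpha=E\int_{[0,\infty)}f(X(t))\,G(dt).\tag{1.1}$$

Suitable choices of $G$ give the mean at a fixed time, a cumulative cost, or a discounted cost.

Glynn and Wong [5] estimate $\alpha$ by running $X$ alongside a stationary copy. The steady-state value $g\int f\,d\pi$ is corrected by the difference that the two paths accumulate before they meet. Wong, Glynn, and Iglehart [12] treat the case in which $\pi$ cannot be sampled. They spend part of the computer budget on approximating $\pi$, and the rest on coupled pairs started from that approximation. Their main theorem [12, Theorem 1] is a central limit theorem (CLT) for the resulting estimator.

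The proof has to deal with two kinds of dependence. The law of the pairs depends on the first stage, and the number of completed pairs depends on the pairs themselves. In [12], the Lindeberg–Feller theorem is applied at a deterministic sample size, for almost every first-stage path. Kolmogorov's maximal inequality then transfers the limit to the random sample size, and a further characteristic function argument joins the two stages.

We know of no other published proof of this theorem. The transfer step is the classical method of Doeblin [3], Anscombe [1], and Rényi [9]; see Malinovskii [8] for its history and Tran [10] for a recent use. Random sample sizes can also be handled by a functional CLT and a time change, as in Glynn and Whitt [4], or by a martingale CLT [6]. Both routes move the work into a stronger limit theorem.

The proof given here has the following features:

1. One exact identity, Eq. (3.4), handles both kinds of dependence. It replaces all three steps described above.
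2. The stopped sum is never approximated by a sum of deterministic length, so there are no fluctuations between the two to control.
3. No CLT is invoked beyond the one assumed for the first stage. Normality of the second stage comes from a second-order Taylor expansion.

These statements concern a positive limiting mean cost per pair, which is the case covered by the proof in [12]. We add a few lines for the zero-cost case.

The identity is not new. It is a conditional form of Wald's fundamental identity [11], and its derivation by splitting a fixed-length sum at a stopping time is also Wald's. Compensation by conditional characteristic functions is likewise familiar in martingale limit theory; see Jakubowski [7]. The decomposition (3.1) and the moment and Chebyshev estimates in Lemma 1 follow [12], and are proved here in full. Our contribution is the observation that Wald's identity makes the rest of the original argument unnecessary.

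Section 2 defines the estimator and states the theorem. Section 3 contains the proof.

## 2. DESCRIPTION OF THE ESTIMATOR AND MAIN RESULT

We work in the setting of [12]. The space $S$ is complete, separable, and metric. The process $X$ is time-homogeneous, has initial distribution $\mu$, and has right-continuous paths with left limits. We are given a measurable family $(P_x:x\in S)$ of laws for a pair of paths $(X_1,X_2)$. Under $P_x$, the two paths are versions of $X$ started from $\mu$ and from $x$, respectively, and $T=\inf\{t\ge0:X_1(t)=X_2(t)\}$ is a.s. finite.

Write $s$ for the right endpoint of the support of $G$. The output and the cost of a pair are

$$R=\int_{[0,T)}[f(X_1(t))-f(X_2(t))]\,G(dt),\qquad \chi=2(T\wedge s).$$

Fix $r\in(0,1)$, and split the budget $c$ into $c_1=rc$ and $c_2=(1-r)c$. The first stage produces a probability $\pi_c$ on $S$, determined by $\{X(t):0\le t\le c_1\}$. The second stage draws on an infinite sequence of pairs that, given $X$, are i.i.d. with law $\int\pi_c(dx)P_x$. Let $(R_j,\chi_j)$ be the output and cost of the $j$th pair; their dependence on $c$ is suppressed. The number of completed pairs and the estimator are

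$$N=\sup\{n\ge0:\chi_1+\cdots+\chi_n\le c_2\},\qquad \alpha(c)=g\int f\,d\pi_c+\frac1N\sum_{j=1}^N R_j.\tag{2.1}$$

If $N=0$, the estimator may be given any value. If $N=\infty$, the average is read as its limit.

Put $k(x)=gf(x)+E_xR$, $g_2(x)=E_xR^2$, and $h_2(x)=E_x(T\wedge s)^2$. The hypotheses of [12] are as follows, with all limits taken as $c\to\infty$.

**A1.** The functions $g_2$ and $h_2$ are finite everywhere, and $\int|f|\,d\pi<\infty$.

**A2.** $\sqrt{c_1}\,\big(\int k\,d\pi_c-\alpha\big)\Rightarrow\sigma_1\mathcal N(0,1)$ for a finite constant $\sigma_1$.

**A3.** $\sup_B|\pi_c(B)-\pi(B)|\to0$ a.s.

**A4.** $\int g_2\,d\pi_c\to\int g_2\,d\pi$ a.s.

**A5.** $\int h_2\,d\pi_c\to\int h_2\,d\pi$ a.s.

Convergence in A4 and A5 means convergence to a finite limit, as it does in the proof in [12]. Let $E^*$ and $\operatorname{var}^*$ denote mean and variance under $P^*=\int\pi(dx)P_x$.

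**THEOREM 1** (Wong, Glynn, and Iglehart [12]): *Under* A1–A5, *the constants $\lambda^{-1}=2E^*(T\wedge s)$ and $\sigma_2^2=\operatorname{var}^*R$ are finite, and*

$$\sqrt c\,(\alpha(c)-\alpha)\Rightarrow\sigma\mathcal N(0,1),\qquad \sigma^2=\frac{\sigma_1^2}{r}+\frac{\lambda^{-1}\sigma_2^2}{1-r}.\tag{2.2}$$

*Remark:* The theorem would be false if infinite limits were admitted in the hypotheses. Let $X$ start at $0$ on the circle $\mathbb R/\mathbb Z$ and jump at rate one to independent uniform points. Take $f=0$, $G(dt)=e^{-t}dt$, and $\pi_c=\pi$. For $0<x<1$, let $X_2=X_1+x$ until the first jump after time $1/x$, and let $X_2=X_1$ from then on. For $x=0$, let $X_2=X_1$ throughout. Then A1–A4 hold and both sides of A5 equal $+\infty$, but $E^*T\ge\int_0^1dx/x=\infty$.

## 3. PROOFS

Set $\ell=\lambda(1-r)$ and

$$Z_c=\sqrt c\Big(\int k\,d\pi_c-\alpha\Big),\qquad Y_j=R_j-E(R_1|X),\qquad W_n=Y_1+\cdots+Y_n.$$

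The event $\{\int g_2\,d\pi_c=\infty\}$ is determined by $X$, and by A4 it a.s. fails for all large $c$. On that event we put $Y_j=0$. Outside it, $E(R_1|X)=\int E_xR\,\pi_c(dx)$, so for $N\ge1$,

$$\sqrt c\,(\alpha(c)-\alpha)=Z_c+\sqrt c\,\frac{W_N}{N}.\tag{3.1}$$

We first record the consequences of A3–A5 that we need.

**LEMMA 1:** *Under* A1 *and* A3–A5, *the constants $\lambda^{-1}$ and $\sigma_2^2$ are finite, $N/c\to\ell\in(0,\infty]$ in probability, and*

$$v_c:=E(Y_1^2|X)\to\sigma_2^2,\qquad \delta_c:=E\Big(Y_1^2\Big(1\wedge\frac{|Y_1|}{\sqrt c}\Big)\,\Big|\,X\Big)\to0\qquad\text{a.s.}\tag{3.2}$$

PROOF OF LEMMA 1: The limits in A4 and A5 are $E^*R^2$ and $E^*\chi^2/4$, which gives finiteness.

Fix a path of $X$ on which A3–A5 hold. Let $V$ stand for either $R$ or $\chi$, and let $V_1$ be its first replicate. Then $E(\psi(V_1)|X)\to E^*\psi(V)$ for every bounded measurable $\psi$ by A3, and for $\psi(v)=v^2$ by A4 or A5. Subtraction gives

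$$E\big(V_1^2I(|V_1|>K)\,\big|\,X\big)\to E^*V^2I(|V|>K),\tag{3.3}$$

and the right side tends to zero as $K\to\infty$. Truncation at $K$ therefore yields $E(V_1|X)\to E^*V$. In particular, $v_c\to\sigma_2^2$.

If $K>|E^*R|$ and $c$ is large, then $|Y_1|\le2\max(K,|R_1|)$. Hence

$$\delta_c\le\frac{8K^3}{\sqrt c}+4E\big(R_1^2I(|R_1|>K)\,\big|\,X\big),$$

and Eq. (3.3) shows that $\delta_c\to0$.

Finally, for $t>0$,

$$\{N\ge tc\}=\big\{(\chi_1+\cdots+\chi_{\lceil tc\rceil})/c\le1-r\big\}.$$

Given $X$, the normalized sum on the right has mean tending to $t\lambda^{-1}$ and variance $O(1/c)$. By Chebyshev's inequality, $P(N\ge tc|X)$ tends a.s. to $1$ if $t<\ell$ and to $0$ if $t>\ell$. Taking expectations completes the proof. ■

PROOF OF THEOREM 1: Finiteness was shown in Lemma 1. Suppose first that $\lambda^{-1}>0$, so that $\ell<\infty$. Put

$$m=\lceil2\ell c\rceil,\qquad\tau=(N+1)\wedge m.$$

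Thus $m$ is about twice the number of pairs the budget can pay for. By Lemma 1, $(m-\tau)/c\to\ell$ in probability.

Fix $\eta,\theta\in\mathbb R$, and let $\varphi=E(e^{i\theta Y_1/\sqrt c}|X)$. The event $\{\tau=n\}$ is determined by the first $n$ pairs. Given $X$, the remaining $m-n$ pairs are independent of these. Consequently,

$$\varphi^m=E\big(e^{i\theta W_m/\sqrt c}\,\big|\,X\big)=\sum_{n=1}^mE\big(e^{i\theta W_n/\sqrt c}I(\tau=n)\,\big|\,X\big)\,\varphi^{m-n}.$$

Multiply by $e^{i\eta Z_c}$, which is a function of $X$, and take expectations:

$$E\big[e^{i\eta Z_c}\varphi^m\big]=E\big[e^{i\eta Z_c+i\theta W_\tau/\sqrt c}\,\varphi^{m-\tau}\big].\tag{3.4}$$

Both powers of $\varphi$ converge to constants. To see this, set $a=\theta^2\sigma_2^2/2$. Since $E(Y_1|X)=0$, the Taylor bound $|e^{ix}-1-ix+x^2/2|\le x^2\wedge|x|^3$ [2, Section 26] gives

$$\big|c(\varphi-1)+\theta^2v_c/2\big|\le(\theta^2+|\theta|^3)\,\delta_c.$$

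By Eq. (3.2), $c(\varphi-1)\to-a$, and hence $c\log\varphi\to-a$, a.s. It follows that $\varphi^m\to e^{-2\ell a}$ and $\varphi^{m-\tau}\to e^{-\ell a}$ in probability. Every factor in Eq. (3.4) has modulus at most one, so bounded convergence gives

$$e^{-2\ell a}\,Ee^{i\eta Z_c}=e^{-\ell a}\,Ee^{i\eta Z_c+i\theta W_\tau/\sqrt c}+o(1).$$

Cancel $e^{-\ell a}$. By A2 and Lévy's continuity theorem,

$$\Big(Z_c,\frac{W_\tau}{\sqrt c}\Big)\Rightarrow\Big(\frac{\sigma_1}{\sqrt r}\,\xi_1,\ \sigma_2\sqrt\ell\,\xi_2\Big),\tag{3.5}$$

where $\xi_1$ and $\xi_2$ are independent standard normal variables.

With probability tending to one we have $1\le N<m$, and then $W_N=W_\tau-Y_\tau$. The extra term is negligible: for $0<\epsilon\le1$, the union bound and Markov's inequality give

$$P(|Y_\tau|>\epsilon\sqrt c\,|X)\le m\,P(|Y_1|>\epsilon\sqrt c\,|X)\le\frac{m\,\delta_c}{\epsilon^3c}\to0\qquad\text{a.s.}$$

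Thus $Y_\tau/\sqrt c\to0$ and $c/N\to1/\ell$ in probability. Equations (3.1) and (3.5) and Slutsky's theorem now yield

$$\sqrt c\,(\alpha(c)-\alpha)\Rightarrow\frac{\sigma_1}{\sqrt r}\,\xi_1+\frac{\sigma_2}{\sqrt\ell}\,\xi_2.$$

Since $\ell=\lambda(1-r)$, this is Eq. (2.2).

There remains the degenerate case $\lambda^{-1}=0$, in which $N/c\to\infty$ in probability. The sample means of i.i.d. centered variables with variance $v$ form a reversed martingale. By Doob's $L^2$ inequality [6, Chapter 2], the supremum of their squares over $n\ge n_0$ has expectation at most $4v/n_0$. Applying this conditionally on $X$, we get, for $t,\epsilon>0$,

$$P\big(N\ge tc,\ \sqrt c\,|W_N/N|>\epsilon\big)\le E\Big(1\wedge\frac{4v_c}{t\epsilon^2}\Big).$$

Let $c\to\infty$ and then $t\to\infty$. The last term of Eq. (3.1) tends to zero in probability, and A2 gives Eq. (2.2) with $\sigma^2=\sigma_1^2/r$. ■
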